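\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}

\newcommand{\probname}[1]{\textnormal{\textsc{#1}}}
\newcommand{\gm}{\probname{Gerrymandering}}
\newcommand{\mgm}{\probname{Max Gerrymandering}}
\newcommand{\ssp}{\probname{Set Splitting}}
\newcommand{\pst}{\probname{Planar Steiner Tree}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\newcommand{\problembox}[3]{%
  \medskip\noindent
  \fbox{\begin{tabularx}{0.96\linewidth}{lX}
    \multicolumn{2}{l}{\probname{#1}}\\
    \textbf{Input:} & #2\\
    \textbf{Problem:} & #3
  \end{tabularx}}\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
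\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Parameterized Approximability of Gerrymandering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A party that draws electoral districts would like to win as many of them as possible, and doing so optimally is computationally hard.
We ask how many seats this hardness protects.
We work in the graph model, where each vertex casts its votes for one candidate, districts must be connected, and there are no population constraints.
Suppose that the preferred candidate could win $s$ of the $k$ districts, where $k \geq s \geq 2$.
With an unbounded number of candidates, we show that $\lceil s/4 \rceil$ districts can be won in polynomial time in 2-connected planar graphs, and that winning one more is NP-hard for every fixed $k$ and $s$.
More generally, consider the 2-connected graphs of any minor-closed class that is closed under adding paths parallel to edges.
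The best guarantee there is exactly the least independence number of such a graph on $s$ vertices, and an FPT algorithm in $k$ attains it.
With two candidates, we determine the best guarantee in arbitrary connected graphs for every fixed $k$ and $s$.
It is attained by a list of $n^{O(k)}$ partitions that does not depend on the votes.
With $c$ candidates, the same list gives a $16c$-approximation in all 2-connected graphs, while some ratio $\Omega(c/\log c)$ is NP-hard for $k=c-1$.
If cut vertices are allowed, three candidates already rule out any approximation unless P $=$ NP.
\end{abstract}

\section{Introduction}

In a district-based election, the same votes can produce very different legislatures depending on where the boundaries lie.
Choosing the boundaries to benefit one party is called \emph{gerrymandering}.
Since maps are now drawn with computers, it matters how much an efficient algorithm can achieve.

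Cohen-Zemach et al.\ modeled the task on a graph whose vertices are groups of voters~\cite{cohen2018}.
The vertices must be partitioned into $k$ connected districts, and the aim is for a preferred candidate $p$ to win many of them.
Ito et al.\ studied the decision problem \gm{}, in which $p$ must win a plurality of the districts~\cite{ito2019}.
They proved it NP-complete in $K_{2,n}$ with two districts and two candidates.
Bentert et al.~\cite{bentert2023} and Gupta et al.~\cite{gupta2021} showed that it is NP-hard in paths.
The former also solved it in trees with two candidates, and the latter gave an FPT algorithm in $k$ for paths under a tie-breaking rule.
Fraser, Lavallee, and Sullivan then proved that it is W[2]-hard with respect to $k$ in trees of depth two~\cite{fraser2023}.
Their reductions use many candidates, each of which enforces one constraint.

Fraser et al.\ motivate the parameter $k$ by noting that real maps often have few districts.
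However, hardness of the exact problem may cost a party only a single seat.
In 2024, Dippel et al.\ studied how well the number of seats can be approximated~\cite{dippel2024}.
For planar graphs with unit weights and $c$ candidates, they gave an $O(c)$-approximation when the optimum is large enough.
When $k$ is part of the input, they ruled out a ratio of $n^{1/3-\varepsilon}$ for two candidates in general graphs, and any ratio for unboundedly many candidates in planar graphs.
Recent work on packing compact, balanced districts~\cite{chen2026,dharangutte2025} concerns a different objective.

In this paper, we allow arbitrary weights and ask the following question for each $k$ and $s$.
If $p$ could win $s$ of the $k$ districts, how many can an efficient algorithm secure?
Table~\ref{tab:results} summarizes our answers.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Candidates & Graphs & Seats secured & Time & Optimality\\
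\hline
unbounded & 2-connected, planar & $\lceil s/4\rceil$ & polynomial & exact\\
unbounded & 2-connected, in $\G$ & $\alpha_\G(s)$ & FPT & exact\\
$c$ & 2-connected & $s/(16c)$ & XP & within $O(\log c)$\\
$2$ & connected & $g(k,s)$ & XP & exact\\
at least $3$ & connected, planar & $0$ if $s<k$ & -- & exact\\
\hline
\end{tabular}
\caption{Seats secured when $s$ of $k$ can be won. Here $\G$ is any thick class (Definition~\ref{def:thick}). ``Exact'' means that securing one more seat is NP-hard for every fixed $k \geq s \geq 2$ covered by the row. The hardness result in the third row is for $s=k=c-1$.}
\label{tab:results}
\end{table}

We begin with unboundedly many candidates, as in~\cite{fraser2023}.
In 2-connected planar graphs, the answer is exactly $\lceil s/4 \rceil$, and the constant comes from the Four Color Theorem (Corollary~\ref{cor:planar}).
This is one case of a general characterization.
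Let $\G$ be a minor-closed class that is closed under adding paths parallel to edges, and let $\alpha_\G(s)$ be the least independence number of a 2-connected $s$-vertex graph in $\G$.
In the 2-connected graphs of $\G$, we secure $\alpha_\G(s)$ seats in FPT time, and one more is NP-hard even for fixed $k$ (Theorem~\ref{thm:thick}).

With two candidates, much more can be secured, and the graph need only be connected.
For every fixed $k$, the exact answer is
\begin{equation}\label{eq:g}
g(k,s)=\min\left\{\left\lfloor\frac{k-1}{d}\right\rfloor,\ \left\lfloor\frac{ds+1}{d+1}\right\rfloor\right\},
\qquad\text{where } d=\left\lceil\frac{k-1}{s}\right\rceil
\end{equation}
(Corollary~\ref{cor:two}).
For example, with 13 districts, a party that could win all 13 can secure 7, and one that could win 7 can secure 5.
The algorithm searches a list of $n^{O(k)}$ partitions computed from the graph alone, and the lower bound already holds in planar graphs.
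We also determine exactly how much additional districts help.
For $c$ candidates in 2-connected graphs, the same list gives a ratio of $16c$ (Theorem~\ref{thm:c-alg}), and this dependence on $c$ is optimal up to a logarithmic factor (Theorem~\ref{thm:c-hard}).
For three or more candidates, 2-connectivity cannot be dropped (Theorem~\ref{thm:three}).

Several ingredients come from earlier work.
Our first reduction joins the two-hub structure of~\cite{ito2019} to the use of one candidate per constraint in~\cite{fraser2023}.
Singleton districts and planar coloring appear in the algorithm of Dippel et al.~\cite{dippel2024}.
Our two-candidate algorithm builds on the idea of Lenstra, Shmoys, and Tardos~\cite{lenstra1990} that a fractional assignment can be made integral outside a sparse set of items.
We use it in dual form, through prices.

\section{Preliminaries}

Graphs are simple and undirected.
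We call a graph \emph{2-connected} if it is connected and has no cut vertex; this includes $K_1$ and $K_2$.
The input graph $G=(V,E)$ is connected and has $n$ vertices.
Each vertex $v$ casts $w(v) \geq 1$ votes for a candidate $\chi(v) \in C$, and $c=|C| \geq 2$.
Candidates other than $p$ are \emph{rivals}.
Our algorithms accept weights in binary, and we suppress polynomial factors in the input size.
All of our reductions use polynomially bounded weights.

\begin{definition}
A \textbf{district-partition} of $G$ is a partition of $V$ into nonempty sets, called \textbf{districts}, that induce connected subgraphs.
Its \textbf{adjacency graph} is obtained by contracting every district to a vertex.
A district is \textbf{winning} if $p$ has strictly more votes in it than each rival, and \textbf{losing} otherwise.
It is a \textbf{majority district} if $p$ has strictly more votes in it than all rivals together.
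\end{definition}

\problembox{Max Gerrymandering}
{A connected graph $G$, candidates $C$, functions $\chi$ and $w$, a preferred candidate $p \in C$, and an integer $k$ with $2 \leq k \leq n$.}
{Find a district-partition into $k$ districts with as many winning districts as possible.}

We write $\OPT$ for the optimum.
This is the objective of~\cite{cohen2018,dippel2024}.
With two candidates, \gm{} asks whether $\OPT>k/2$; with more, its answer also depends on how the rivals share the other districts.
An algorithm \emph{secures $j$ seats out of $s$} if it returns at least $j$ winning districts whenever $\OPT \geq s$.
An FPT algorithm runs in time $f(k)\,n^{O(1)}$, and an XP algorithm runs in time $n^{f(k)}$; see~\cite{cygan2015}.

For a nonempty set $S \subseteq V$, a \emph{pocket} of $S$ is the vertex set of a component of $G-S$.
The set $N(K)$ of neighbors of a pocket $K$ is a nonempty subset of $S$.
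We will adjust the number of districts in two ways.

\begin{observation}\label{obs:adjust}
Let $\D$ be a district-partition.
\begin{enumerate}
\item[(a)] If $|\D| \leq k$, then $\D$ can be refined to exactly $k$ districts, and no refinement has fewer majority districts.
\item[(b)] Let $T$ be a spanning tree of the adjacency graph, and let $\mathcal{S} \subseteq \D$. Merging the districts in each component of $T-\mathcal{S}$ gives a district-partition that contains $\mathcal{S}$ and has at most $1+\sum_{D \in \mathcal{S}}\deg_T(D)$ districts.
\end{enumerate}
\end{observation}

For (a), repeatedly split off a leaf of a spanning tree of a district.
When a majority district is split, one of its parts is again a majority district.
For (b), delete the edges of $T$ incident with $\mathcal{S}$ and count components.

\begin{definition}\label{def:thick}
A graph class $\G$ containing $K_2$ is \textbf{thick} if it is closed under taking minors and under adding a path, with new inner vertices, between the ends of an edge.
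We write $\alpha_\G(s)$ for the minimum independence number $\alpha(H)$ over all 2-connected graphs $H \in \G$ with $s$ vertices.
\end{definition}

Examples include planar graphs, graphs embeddable in a fixed surface, graphs of treewidth at most $t$ for $t \geq 2$, $K_t$-minor-free graphs for $t \geq 4$, and all graphs.

For $k \geq 2$ and $1 \leq j \leq s \leq k$, let $d$ be as in~\eqref{eq:g} and put
\[
\kappa(k,s,j)=\max\{dj,\ k+s-2-(d+1)(s-j)\}.
\]
Note that $ds \leq k+s-2<(d+1)s$.
Thus $k+s-2$ is a sum of $s$ terms from $\{d,d+1\}$, and $\kappa(k,s,j)$ is the sum of the $j$ smallest terms.

\begin{observation}\label{obs:arith}
We have $\kappa(k,s,j) \leq k-1$ if and only if $j \leq g(k,s)$. Moreover, $\lceil s/2 \rceil \leq g(k,s) \leq s$.
\end{observation}

The equivalence follows by solving for $j$.
For the bounds, note that $(s+1)/2 \leq (xs+1)/(x+1) \leq s$ for all $x \geq 1$.
Taking $x=d$ handles the second term of~\eqref{eq:g}.
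If $d \geq 2$, taking $x=d-1$ bounds the first term from below, since $k-1 \geq (d-1)s+1$.
If $d=1$, the first term is $k-1 \geq \max\{1,s-1\} \geq \lceil s/2\rceil$.

Our NP-hardness reductions start from two problems.

\problembox{Set Splitting}
{A set $\Un$ and a nonempty family $\F$ of subsets of $\Un$.}
{Can $\Un$ be colored with two colors so that no set in $\F$ is monochromatic?}

This problem is NP-complete when all sets have size three~\cite{lovasz1973}.
When all sets have size four, H{\aa}stad proved that for every $\varepsilon>0$ it is NP-hard to distinguish YES-instances from instances in which every coloring leaves at least a $1/8-\varepsilon$ fraction of the sets monochromatic~\cite{hastad2001}.

\problembox{Planar Steiner Tree}
{A connected plane graph $Q$, terminals $Z \subseteq V(Q)$ with $|Z| \geq 2$, and a positive integer $t \leq |E(Q)|$.}
{Does $Q$ contain a tree with at most $t$ edges that includes $Z$?}

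This problem is also NP-complete.
Garey and Johnson proved that \probname{Connected Vertex Cover} is NP-complete in planar graphs~\cite{garey1977}, and it suffices to subdivide each edge with a terminal.

\section{NP-Hardness with Many Candidates}\label{sec:many-hard}

In this section, we start from any 2-connected graph $H$ and build instances in which either every vertex of $H$ lies in its own winning district, or at most $\alpha(H)$ districts can be won.
We first describe a gadget that puts two vertices in conflict.

\begin{definition}\label{def:link}
Let $(\Un,\F)$ be an instance of \ssp{} with sets of size three.
A \textbf{link} between vertices $a$ and $b$ consists of two $a$--$b$ paths for each $x \in \Un$.
The inner vertices of the first path $P_x$ are, in order, $y_x$, one vertex $v_{x,F}$ for each $F \in \F$ containing $x$, and $y'_x$.
The inner vertices of the second path $P'_x$ are $z_x$ and $z'_x$, in that order.

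Each link has its own rivals $q_x$, $q'_x$, and $q_F$, for $x \in \Un$ and $F \in \F$.
The vertices $y_x$ and $z_x$ each cast $2k$ votes for $q_x$, and $y'_x$ and $z'_x$ each cast $2k$ votes for $q'_x$.
The vertex $v_{x,F}$ casts $k$ votes for $q_F$.
\end{definition}

A \emph{division} of a link gives an initial segment of the inner vertices of each path to $a$, and the rest to $b$.
Either segment may be empty.

\begin{observation}\label{obs:link}
A link has a division in which every rival has at most $2k$ votes on each side if and only if $(\Un,\F)$ is a YES-instance.
\end{observation}

Given a valid coloring, give $P_x$ to the side named by the color of $x$, and give $P'_x$ to the other side.
Conversely, a division as in the statement separates $y_x$ from $z_x$ and $y'_x$ from $z'_x$.
If it gave $y_x$ to $a$ and $y'_x$ to $b$, it would give $z_x$ to $b$ and $z'_x$ to $a$, which is impossible.
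So all inner vertices of $P_x$ go to one side, and this colors $x$.
A monochromatic set $F$ would put $3k$ votes for $q_F$ on one side.

Placing links on the edges of $H$ is not enough.
A district containing two vertices of $H$ would have enough votes for $p$ to absorb whole links.
The next construction uses \emph{ballast} vertices to cancel this surplus.

\begin{definition}\label{def:many}
Let $H$ be a 2-connected graph with $s$ vertices, where $2 \leq s \leq k$.
We construct $G$ from $H$ as follows.
The vertices of $H$ are called \emph{hubs}, and each casts $2k+1$ votes for $p$.
For every tree $T \subseteq H$ and every edge $ab$ of $T$, add $k$ \emph{units}.
A unit consists of a new link between $a$ and $b$, together with one ballast vertex for each rival $q$ of that link and each $u \in V(T)\setminus\{a,b\}$.
This vertex casts $2k$ votes for $q$.
It is adjacent to $u$ and to the next vertex on the path in $T$ from $u$ to the edge $ab$, and we say that it \emph{belongs} to $u$.
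\end{definition}

The graph $G$ arises from $H$ by adding paths parallel to edges.
It is therefore 2-connected and lies in every thick class containing $H$.
For fixed $k$, it has polynomial size.

\begin{theorem}\label{thm:many-hard}
Fix a thick class $\G$ and integers $k \geq s \geq 2$.
When the number of candidates is part of the input, it is NP-hard to distinguish $\OPT=s$ from $\OPT \leq \alpha_\G(s)$ in the 2-connected graphs of $\G$.
This holds even if all weights are at most $2k+1$.
\end{theorem}

\begin{proof}
Apply Definition~\ref{def:many} to a 2-connected $s$-vertex graph $H \in \G$ with $\alpha(H)=\alpha_\G(s)$.
Every winning district contains a hub, so $\OPT \leq s$.

Suppose that $(\Un,\F)$ is a YES-instance.
Give each hub its own district, divide every link as in Observation~\ref{obs:link}, and put every ballast vertex with the hub to which it belongs.
No rival has more than $2k$ votes in any district, so all $s$ districts are winning.
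To reach $k$ districts, repeatedly split off a non-hub leaf of a spanning tree of a district.
This only removes rival votes, so $\OPT=s$.

Now suppose that $(\Un,\F)$ is a NO-instance, and consider a district-partition with $k$ districts.
We claim that no edge $ab$ of $H$ joins two different winning districts $D \ni a$ and $D' \ni b$.
Choosing one hub from each winning district then gives an independent set of $H$, which proves the theorem.

Suppose that such an edge exists, and let $X$ and $X'$ be the sets of hubs in $D$ and $D'$.
Every added path is parallel to an edge of $H$, so $H[X]$ and $H[X']$ are connected.
Let $T$ consist of spanning trees of these two graphs and the edge $ab$.
A district without a hub lies inside a single added path, and there are fewer than $k$ such districts.
Hence one of the $k$ units for $(T,ab)$ meets none of them.
In this unit, every vertex is joined within its district, along its own path, to one of the two ends of that path.
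So $D$ and $D'$ induce a division of the link, and $D$ contains all the ballast of the unit that belongs to $X\setminus\{a\}$.

Let $q$ be a rival of this unit, and let $m_q$ be its number of votes on the side of $a$ in the link.
Since $D$ is winning,
\[
2k(|X|-1)+m_q<(2k+1)|X|.
\]
Thus $m_q<2k+|X| \leq 3k$.
As $m_q$ is a multiple of $k$, we get $m_q \leq 2k$.
The same holds on the side of $b$, contradicting Observation~\ref{obs:link}.
\end{proof}

The next theorem measures the loss in terms of the number of candidates.

\begin{theorem}\label{thm:c-hard}
Fix $k$ with $k>108\log_2(2k)$.
With $c=k+1$ candidates, it is NP-hard to distinguish $\OPT=k$ from $\OPT \leq 108\log_2(2k)$ in 2-connected graphs.
\end{theorem}

\begin{proof}
Let $(\Un,\F)$ be an instance of \ssp{} with $m$ sets of size four.
By H{\aa}stad's theorem, we may assume that either it is a YES-instance or every coloring leaves at least $m/9$ sets monochromatic.

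Take hubs $h_1,\dots,h_k$ and rivals $q_1,\dots,q_k$.
For each pair $i<j$, add $2k$ copies of the following gadget.
It has a vertex for each element of $\Un$, adjacent to both $h_i$ and $h_j$.
For each $F \in \F$, it has two vertices $F^i$ and $F^j$, each adjacent to the four element vertices of $F$.
The resulting graph is 2-connected.
Every element vertex casts one vote for $q_1$.
Let $W$ be one more than the total number of element vertices.
Each $F^i$ casts $W$ votes for $q_i$, each $F^j$ casts $W$ votes for $q_j$, and each hub casts $B=3kmW$ votes for $p$.

For a YES-instance, divide the elements of each gadget between $h_i$ and $h_j$ according to a valid coloring.
Give every $F^j$ to $h_i$ and every $F^i$ to $h_j$.
The $k$ districts are connected, and no rival has more than $2kmW+W-1<B$ votes in any of them.
So $\OPT=k$.

In the other case, consider any district-partition with $k$ districts.
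Let $x_i$ be the number of votes for $q_i$ in the district of $h_i$.
Suppose that $h_i$ and $h_j$ lie in different districts.
A district without a hub lies in one gadget, so at least $k$ gadgets of this pair are covered by the districts of $h_i$ and $h_j$.
In each of them, at least $m/9$ sets $F$ have all their elements in one district, which then contains both $F^i$ and $F^j$.
So the gadgets of this pair contribute at least $kmW/9=B/27$ to $x_i+x_j$.

Let $t$ be a power of two.
Suppose that $r \geq 1$ winning districts each contain between $t$ and $2t-1$ hubs, with $h$ hubs in total.
At least $h(r-1)t/2$ pairs of these hubs lie in different districts, and each of these hubs has $x_i<2tB$.
Therefore
\[
\frac{h(r-1)t}{2}\cdot\frac{B}{27}<2tBh,
\]
and $r \leq 108$.
There are at most $\log_2(2k)$ relevant values of $t$, which gives the bound.
\end{proof}

\section{NP-Hardness in Planar Graphs with Few Candidates}

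In this section, we prove that two candidates suffice to make $g(k,s)$ an upper limit.
We then show that three candidates and cut vertices leave no guarantee at all.
Both reductions use the same gadget.

\begin{definition}\label{def:steiner}
Let $(Q,Z,t)$ be an instance of \pst{}, put $b=2t+1$, and fix $z_0 \in Z$.
The planar graph $Q^*$ has a node for each vertex, edge, and face of $Q$.
Each edge node is adjacent to the nodes of its two ends and of its incident faces.
Vertex nodes and edge nodes have \emph{cost} $1$, and face nodes have cost $b+1$.
Let $\Gamma$ be the total cost.
\end{definition}

\begin{observation}\label{obs:steiner}
For a YES-instance, $Q^*$ can be partitioned into a connected set $A \supseteq Z$ of cost at most $b$ and a connected set $A'$ containing every face node.
For a NO-instance, every connected set containing $Z$ has cost at least $b+1$.
\end{observation}

In the first case, let $A$ consist of the vertices and edges of a Steiner tree.
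Since the tree has no cycle, the dual of $Q$ remains connected when the duals of its edges are deleted.
So the face nodes and the unused edge nodes form a connected set, and every unused vertex is incident with an unused edge.
In the second case, a connected set of cost at most $b$ has no face node.
If it contained $Z$, it would contain the subdivision of a Steiner tree with at most $t$ edges.

We now chain copies of $Q^*$ together.

\begin{definition}\label{def:chain}
Fix $k \geq s \geq 2$.
Write $k+s-2=d_1+\dots+d_s$ with all $d_i \in \{d,d+1\}$, and with $d_1,d_s$ the two smallest terms.
Since the sum is at least $2s-2$, at most two terms equal $1$.

Take hubs $h_1,\dots,h_s$ and copies $Q_1,\dots,Q_{s-1}$ of $Q^*$.
For each $i<s$, join $h_i$ to the node $z_0$ of $Q_i$, and join $h_{i+1}$ to one face node of $Q_i$.
Attach pendant leaves to each $h_i$ until its degree is $d_i$.
This adds $k-s$ leaves in total, and the graph is planar.

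Hubs vote for $p$, and all other vertices vote for the single rival.
Put $\Lambda=\Gamma+s(b+1)$, let $L_i=\Lambda^i$ for $1 \leq i<s$, and let $L_0=L_s=0$.
For $i=s,s-1,\dots,1$, define
\[
M_i=\sum_{x>i}w(h_x),\qquad w(h_i)=|Z|M_i+bL_i+\Gamma L_{i-1}+1.
\]
A node $v$ of $Q_i$ has weight $L_i\cdot\cost(v)$, plus $M_i$ if it is a terminal.
Each added leaf has weight $\sum_x w(h_x)$.
\end{definition}

For fixed $k$, the weights are polynomially bounded.
The decreasing numbers $M_i$ prevent later hubs from taking the terminals of $Q_i$.
The increasing numbers $L_i$ prevent savings made earlier in the chain from paying for a larger Steiner tree in $Q_i$.

\begin{theorem}\label{thm:two-hard}
Fix $k \geq s \geq 2$.
In connected planar graphs with two candidates, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(i)] $\OPT=s$;
\item[(ii)] for each $2 \leq j \leq s$, every district-partition with at least $j$ winning districts has at least $1+\kappa(k,s,j)$ districts.
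\end{enumerate}
In case (ii), $\OPT \leq g(k,s)$.
\end{theorem}

\begin{proof}
Use the instance of Definition~\ref{def:chain}.
Every winning district contains a hub and no added leaf.

For a YES-instance, partition each $Q_i$ into $A_i$ and $A'_i$ as in Observation~\ref{obs:steiner}.
Form the districts $A'_{i-1}\cup\{h_i\}\cup A_i$, where $A'_0=A_s=\emptyset$, and make every added leaf a district.
There are $k$ districts, and the $s$ districts with hubs are winning by the choice of $w(h_i)$.

For a NO-instance, consider a district-partition whose winning districts are $D_1,\dots,D_j$, where $j \geq 2$.
Since $\kappa$ increases with $j$, it suffices to prove the bound for this $j$.
The hubs of each district are consecutive.
Let $h_{u_i}$ be the first hub of $D_i$, with $u_1<\dots<u_j$.

Fix $i<j$, and put $u=u_i$ and $v=u_{i+1}-1$.
We claim that some losing district meets $Q_u\cup\dots\cup Q_v\cup\{h_{u+1},\dots,h_v\}$.
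Suppose not.
Then this set is covered by $D_i$ and $D_{i+1}$, because no other winning district can pass through $h_u$ or $h_{v+1}$.
It follows that $D_i$ contains $h_u,\dots,h_v$ and all of $Q_u,\dots,Q_{v-1}$.
The district $D_{i+1}$ has at most $M_v$ votes for $p$, so it contains no terminal of $Q_v$.
Hence $D_i\cap Q_v$ contains all these terminals.
It is connected, because it is attached to the rest of $D_i$ by a single edge.
By Observation~\ref{obs:steiner}, its cost is at least $b+1$.
The lead of $p$ in $D_i$ is therefore at most
\begin{align*}
&\sum_{x=u}^{v}w(h_x)-\sum_{x=u}^{v-1}\bigl(|Z|M_x+\Gamma L_x\bigr)-\bigl(|Z|M_v+(b+1)L_v\bigr)\\
&\qquad=\Gamma L_{u-1}+b\sum_{x=u}^{v-1}L_x+(v-u+1)-L_v\\
&\qquad\leq(\Gamma+bs+s)\Lambda^{v-1}-\Lambda^v=0.
\end{align*}
This contradiction proves the claim.

The claim gives $j-1$ losing districts.
They are distinct, since the hubs $h_{u_i}$ separate them.
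Put $x_i=u_i$ for $i<j$, and let $h_{x_j}$ be the last hub of $D_j$.
Every added leaf at $h_{x_i}$ is a further losing district.
There are $d_{x_i}-2$ such leaves, and one more if $x_i \in \{1,s\}$.
If $x_1 \neq 1$, then $h_1$ lies in a losing district that we have not yet counted.
Likewise, if $x_j \neq s$, then so does $h_s$.
The number of districts is thus at least
\[
j+(j-1)+\sum_{i=1}^{j}(d_{x_i}-2)+2=1+\sum_{i=1}^{j}d_{x_i}\geq 1+\kappa(k,s,j).
\]
The last statement follows from Observation~\ref{obs:arith}.
Indeed, $\kappa(k,s,s)=k+s-2 \geq k$ gives $g(k,s)<s$, so (ii) applies with $j=g(k,s)+1$.
\end{proof}

The next theorem shows why our algorithms for three or more candidates assume 2-connectivity.
Dippel et al.\ proved that winning one district is hard when both $c$ and $k$ are unbounded~\cite{dippel2024}.
Here both are fixed.

\begin{theorem}\label{thm:three}
Fix $k \geq 2$. In connected planar graphs with three candidates, it is NP-hard to distinguish $\OPT \geq k-1$ from $\OPT=0$.
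\end{theorem}

\begin{proof}
Take $k-1$ copies of $Q^*$, and join consecutive copies by an edge between face nodes.
Let $N$ be the total number of nodes.
In every copy, define
\[
f_1(v)=(b+1)[v=z_0]-\cost(v),\qquad f_2(v)=[v \in Z]-(|Z|-1)[v=z_0],
\]
where brackets denote indicators.
Extend both functions additively to sets.
Call a connected set $X$ \emph{good} if $f_1(X) \geq 1$ and $f_2(X) \geq 1$.
A connected set that meets several copies contains a face node in each of them, and so has $f_1(X) \leq 0$.
Within one copy, a connected set is good exactly when it contains $Z$ and has cost at most $b$.
By Observation~\ref{obs:steiner}, a NO-instance has no good set.
A YES-instance has a partition into $k-1$ good sets and one further connected set.

For $i=1,2$, put $f'_i(v)=k\bigl((N+1)f_i(v)-1\bigr)$.
Let $L$ be the largest of $1$ and all the values $f'_i(v)$.
Each node $v$ casts $L$ votes for $p$ and receives $L-f'_i(v)$ pendant leaves, each casting one vote for the rival $q_i$.
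In a nonempty set $X$ of nodes together with all its leaves, the lead of $p$ over $q_i$ is $f'_i(X)$.
This is at least $k$ if $f_i(X) \geq 1$, and at most $-k$ otherwise.
A district can omit at most $k-1$ leaves of its nodes, because each omitted leaf is a district.
So a good set with its leaves is winning, and the nodes of every winning district form a good set.
\end{proof}

\section{FPT Approximation w.r.t.\ $k$ with Many Candidates}

In this section, we match Theorem~\ref{thm:many-hard}.
The algorithm grows districts around $s$ vertices that vote for $p$.
It then selects pairwise non-adjacent districts and shrinks each of them to a single vertex.

\begin{lemma}\label{lem:grow}
Let $G$ be 2-connected, and let $R \subseteq V$ with $|R| \geq 2$.
In polynomial time, we can find a district-partition whose adjacency graph is 2-connected and in which each district contains exactly one vertex of $R$.
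\end{lemma}

\begin{proof}
Suppose that some vertex $v$ is not in $R$.
Then $v$ has a neighbor $u$ that is not a cut vertex of $G-v$.
This is clear if $G-v$ has no cut vertex.
Otherwise, take an end block of $G-v$.
It contains a neighbor of $v$ other than its cut vertex, since that vertex does not separate $G$.

Contract $v$ into $u$.
Deleting the contracted vertex leaves the connected graph $G-v-u$.
Deleting any other vertex leaves a contraction of a connected graph.
So the new graph is 2-connected, and we repeat until only $R$ remains.
\end{proof}

\begin{lemma}\label{lem:shrink}
In the setting of Lemma~\ref{lem:grow}, let $I \subseteq R$ be a nonempty set of vertices whose districts are pairwise non-adjacent.
Then the singletons of $I$ and the pockets of $I$ form a district-partition with at most $|R|$ districts.
\end{lemma}

\begin{proof}
We show that every pocket $K$ of $I$ contains a vertex of $R\setminus I$.
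The district of a vertex in $R \setminus I$ is connected and avoids $I$, so if $K$ meets that district, it contains it.
Otherwise, $K$ is covered by the districts of $I$.
These are pairwise non-adjacent, so $K$ lies in the district of a single $r \in I$, and $N(K)=\{r\}$.
As $|R| \geq 2$, this makes $r$ a cut vertex, a contradiction.
\end{proof}

\begin{theorem}\label{thm:thick}
Let $\G$ be a thick class.
For any number of candidates, there is an algorithm with running time $2^k n^{O(1)}$ that secures $\alpha_\G(s)$ seats out of $s$, for every $s \geq 1$, in the 2-connected graphs of $\G$.
When the number of candidates is part of the input, securing one more seat is NP-hard for every fixed $k \geq s \geq 2$.
\end{theorem}

\begin{proof}
If $\OPT \geq s$, then $s \leq k$ and at least $s$ vertices vote for $p$.
We try every $s$ with these two properties and return the best result.
Let $R$ be any set of $s$ vertices that vote for $p$.
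If $s=1$, use the districts $R$ and $V\setminus R$.
Otherwise, apply Lemma~\ref{lem:grow}.
The adjacency graph $H$ is a 2-connected $s$-vertex minor of $G$, so $\alpha(H) \geq \alpha_\G(s)$.
Find a maximum independent set of $H$ by exhaustive search, and apply Lemma~\ref{lem:shrink}.
We obtain at most $k$ districts, of which at least $\alpha_\G(s)$ are singletons that vote for $p$.
Observation~\ref{obs:adjust}(a) brings the number of districts to exactly $k$.
The hardness statement is Theorem~\ref{thm:many-hard}.
\end{proof}

\begin{corollary}\label{cor:planar}
In 2-connected planar graphs, with $k$ and the number of candidates part of the input, a polynomial time algorithm secures $\lceil s/4 \rceil$ seats out of $s$.
Securing one more is NP-hard for every fixed $k \geq s \geq 2$.
In particular, the best polynomial time approximation ratio is exactly $4$, unless P $=$ NP.
\end{corollary}

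\begin{proof}
In the proof of Theorem~\ref{thm:thick}, four-color the planar graph $H$ in polynomial time~\cite{robertson1996} and take the largest color class.
For the lower bound, the graph on $\{1,\dots,s\}$ joining numbers that differ by at most three is planar and 2-connected, and its independence number is $\lceil s/4 \rceil$.
\end{proof}

In the same way, the exact guarantee is $\lceil s/(t+1) \rceil$ for 2-connected graphs of treewidth at most $t$, where $t \geq 2$.
For arbitrary 2-connected graphs it is a single seat.

\section{XP Approximation w.r.t.\ $k$ with Few Candidates}

In this section, we match Theorem~\ref{thm:two-hard} in every connected graph, and then extend the algorithm to $c$ candidates.
The idea is to choose one vertex in each winning district and to distribute the pockets of these vertices without dividing any.
There may be exponentially many ways to do so, but we will need only those that are described by one price per chosen vertex.

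Number the edges of $G$ as $e_1,e_2,\dots$.
For a pocket $K$ of a set $S$ and a vertex $r \in N(K)$, let $\gamma(K,r)=2^i$, where $e_i$ is the first edge joining $K$ to $r$.

\begin{definition}
Given prices $\pi\colon S\to\mathbb{Z}$, a pocket $K$ of $S$ \textbf{prefers} the vertices $r \in N(K)$ that minimize $\gamma(K,r)+\pi(r)$.
It is \textbf{loyal} to $r$ if it prefers only $r$, and \textbf{tied} if it prefers several vertices.
A district-partition is \textbf{priced} if there are a nonempty set $S$ of \textbf{anchors} and prices $\pi$ such that every district is either a single pocket of $S$, or one anchor together with some pockets loyal to it.
\end{definition}

This definition does not involve the votes.

\begin{lemma}\label{lem:list}
The priced district-partitions with at most $k$ districts can be listed in time $n^{O(k)}$.
\end{lemma}

\begin{proof}
There are $n^{O(k)}$ choices for $S$ and for the pockets that form districts by themselves.
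The prices determine the rest.
They produce a given partition exactly when
\[
\pi(r) \leq \pi(r')+\gamma(K,r')-\gamma(K,r)-1
\]
for every pocket $K$ in the district of an anchor $r$ and every $r' \in N(K)\setminus\{r\}$.
View this inequality as an arc from $r'$ to $r$ of length $\gamma(K,r')-\gamma(K,r)-1$, and add a source with an arc of length zero to each anchor.
If the system is feasible, then there is no negative cycle, and the distances from the source form an integer solution.
These distances are determined by a shortest path tree.
Such a tree specifies, for each anchor, either the source or a pair $(r',K)$.
So it suffices to try at most $(kn+1)^k$ price vectors, each with polynomially many bits.
\end{proof}

\begin{lemma}\label{lem:forest}
For any $S$ and $\pi$, the bipartite graph joining each tied pocket to the vertices it prefers is a forest.
\end{lemma}

\begin{proof}
Suppose that $r_1,K_1,\dots,r_t,K_t$ is a cycle, and put $r_{t+1}=r_1$.
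Then
\[
\sum_{i=1}^{t}\bigl(\gamma(K_i,r_i)-\gamma(K_i,r_{i+1})\bigr)=\sum_{i=1}^{t}\bigl(\pi(r_{i+1})-\pi(r_i)\bigr)=0.
\]
The left side is a signed sum of distinct powers of two, so it is nonzero.
\end{proof}

Assume for now that there are two candidates.
Let $\mu(X)$ be the number of votes for $p$ in $X$ minus the number of votes for the rival.
A district $D$ is winning exactly when $\mu(D)>0$.

\begin{lemma}\label{lem:anchor}
Let $D$ be a winning district that cannot be partitioned into two winning districts.
Then there is a vertex $r \in D$ such that $\mu(X) \leq 0$ for every component $X$ of $G[D]-r$.
\end{lemma}

\begin{proof}
Take a spanning tree of $G[D]$.
Deleting any edge leaves exactly one side with $\mu>0$.
Orient the edge toward that side, and let $r$ be a sink.
Every branch of the tree at $r$ has $\mu \leq 0$, and every component of $G[D]-r$ is a union of such branches.
\end{proof}

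The next lemma replaces an arbitrary solution by a priced one without losing seats.
It may create new districts, but the degree bound keeps track of their cost.

\begin{lemma}\label{lem:priced}
Suppose that some district-partition has at least $s \geq 1$ winning districts and at most $\ell$ losing districts.
Then there is a priced district-partition with anchor set $R$, where $|R| \geq s$, such that:
\begin{enumerate}
\item[(a)] the district $D'_r$ of each $r \in R$ is winning, and every pocket $K \subseteq D'_r$ has $\mu(K) \leq 0$;
\item[(b)] the adjacency graph has a spanning tree $T$ with $\sum_{r \in R}\deg_T(D'_r) \leq 2|R|+\ell-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split winning districts into two winning districts for as long as possible.
Choose a vertex in each winning district by Lemma~\ref{lem:anchor}.
Let $R$ be the set of these vertices, and let $D_r$ be the district of $r \in R$.
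Every losing district lies within one pocket of $R$.
Call a pocket \emph{spoiled} if it contains a losing district, and let $\mathcal{K}$ be the set of the other pockets.
At most $\ell$ pockets are spoiled.

For any pocket $K$, the set $K\cap D_r$ is a union of components of $G[D_r]-r$.
Hence $y(K,r)=-\mu(K\cap D_r)$ is nonnegative, and it is zero unless $r \in N(K)$.
Put $b_r=\sum_{K \in \mathcal{K}}y(K,r)$.
Since $D_r$ is winning, $b_r<\mu(\{r\})$.
Each $K \in \mathcal{K}$ is covered by winning districts, so $-\mu(K)=\sum_r y(K,r) \geq 0$.

For $\pi\colon R\to\mathbb{Z}$, define
\[
\Phi(\pi)=\sum_{K \in \mathcal{K}}\bigl(-\mu(K)\bigr)\min_{r \in N(K)}\bigl(\gamma(K,r)+\pi(r)\bigr)-\sum_{r \in R}b_r\,\pi(r).
\]
Substituting $-\mu(K)=\sum_r y(K,r)$ shows that
$\Phi(\pi) \leq \sum_{K \in \mathcal{K}}\sum_{r \in N(K)}y(K,r)\gamma(K,r)$.
So the integer-valued function $\Phi$ attains a maximum, say at $\pi$.
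Raising $\pi(r)$ by one increases the minimum by one for the pockets loyal to $r$, and leaves the other minima unchanged.
By maximality,
\[
\sum_{K \in \mathcal{K}\text{ loyal to }r}\bigl(-\mu(K)\bigr)\leq b_r<\mu(\{r\}).
\]
Let $D'_r$ consist of $r$ and the pockets of $\mathcal{K}$ loyal to $r$, and make every other pocket a district.
This proves (a).

The forest of Lemma~\ref{lem:forest} is a subgraph of the new adjacency graph, so it extends to a spanning tree $T$.
Every tied pocket has degree at least two in $T$.
The other pockets that form districts are spoiled, so there are at most $\ell$ of them, and each has degree at least one.
The values $\deg_T-2$ sum to $-2$ over all nodes of $T$, and (b) follows.
\end{proof}

\begin{theorem}\label{thm:two-alg}
Let $G$ be connected, with two candidates and $\OPT \geq s$.
For every $1 \leq j \leq s$, there is a priced district-partition with at least $j$ winning districts and at most $1+\kappa(k,s,j)$ districts.
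\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:priced} with $\ell=k-s$, and let $\D'$ be the resulting partition.
Let $\delta_1 \leq \delta_2 \leq \cdots$ be the degrees in $T$ of the districts $D'_r$.
We first show that
\[
\delta_1+\dots+\delta_s \leq k+s-2.
\]
If $\delta_s \geq 2$, then the remaining $|R|-s$ degrees are at least two, and this follows from (b).
Otherwise, the sum is at most $s \leq k+s-2$.

If $\delta_j \leq d$, then $\delta_1+\dots+\delta_j \leq dj$.
If not, then $\delta_{j+1},\dots,\delta_s \geq d+1$, and $\delta_1+\dots+\delta_j \leq k+s-2-(d+1)(s-j)$.
So the $j$ smallest degrees sum to at most $\kappa(k,s,j)$.
Let $S \subseteq R$ be the corresponding anchors.
By Observation~\ref{obs:adjust}(b), the districts of $\D'$ that avoid $S$ can be merged into at most $1+\kappa(k,s,j)-j$ connected sets.

We now define a priced partition with anchor set $S$.
Each $r \in S$ keeps the pockets $K \subseteq D'_r$ with $N(K) \subseteq S$.
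These are also pockets of $S$, and they remain loyal to $r$ when the prices are restricted to $S$.
The district of $r$ is still winning by (a).
Every other pocket of $S$ becomes a district.

It remains to count these other pockets.
Such a pocket either contains a vertex of $R\setminus S$, or is a pocket of $R$ whose neighbors all lie in $S$.
In the second case, it was not kept by an anchor, so it is a district of $\D'$ by itself.
In both cases, it meets one of the merged sets, and therefore contains it.
So there are at most $1+\kappa(k,s,j)-j$ of them.
\end{proof}

\begin{corollary}\label{cor:two}
From a connected graph $G$ and $k$ alone, we can compute in time $n^{O(k)}$ a list of district-partitions into $k$ districts with the following property.
For every two-candidate election on $G$ with $\OPT \geq s \geq 1$, some partition in the list has at least $g(k,s) \geq \lceil s/2 \rceil$ winning districts.
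For every fixed $k \geq s \geq 2$, securing $g(k,s)+1$ seats out of $s$ is NP-hard, even in planar graphs.
\end{corollary}

\begin{proof}
Take the list of Lemma~\ref{lem:list}, and refine each member arbitrarily to $k$ districts.
Theorem~\ref{thm:two-alg} and Observations~\ref{obs:adjust}(a) and~\ref{obs:arith} give the guarantee.
The hardness statement follows from Theorem~\ref{thm:two-hard}.
\end{proof}

Theorems~\ref{thm:two-hard} and~\ref{thm:two-alg} also settle the version in which the algorithm may use up to $k' \geq k$ districts.
For fixed $k'$ and $2 \leq j \leq s$, it can secure $j$ seats out of $s$ in polynomial time if $k'>\kappa(k,s,j)$, and the task is NP-hard otherwise.
In particular, exactly $s-1$ additional districts are needed to secure all $s$ seats.

We now return to $c$ candidates.
In a 2-connected graph, winning districts can be traded for majority districts.

\begin{lemma}\label{lem:majority}
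If $G$ is 2-connected, then some district-partition with at most $k$ districts has at least $\OPT/(8c)$ majority districts.
\end{lemma}

\begin{proof}
Let $s=\OPT$, and let $P$ be the set of vertices voting for $p$.
The case $s=0$ is trivial, and if $s=1$, we make one vertex of $P$ a district.
Assume that $s \geq 2$, and let $D_1,\dots,D_s$ be the winning districts of an optimal solution.

Charge the weight of each component of $G[D_i\setminus P]$ to an adjacent vertex of $D_i\cap P$.
The total charge in $D_i$ is less than $(c-1)\,w(D_i\cap P)$.
So some $r_i \in D_i\cap P$ is charged less than $(c-1)\,w(r_i)$.
Let $R=\{r_1,\dots,r_s\}$.
By 2-connectivity, every pocket of $R$ has at least two neighbors.
Call a pocket \emph{spoiled} if it contains a losing district, \emph{mixed} if it is not spoiled but meets $P$, and \emph{plain} otherwise.
At most $k-s$ pockets are spoiled.

Suppose first that there are at least $s$ mixed pockets.
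Let $X$ contain one vertex of $P$ from each of $s$ such pockets.
Every pocket of $X$ meets $R$.
Otherwise, it would lie in a single pocket of $R$ and have at most one neighbor, contradicting 2-connectivity.
So the singletons and pockets of $X$ form a district-partition with at most $2s$ districts.
A spanning tree of its adjacency graph has at most $2s-1$ edges, and each has exactly one end in $X$.
Hence the $j=\lfloor s/2 \rfloor$ vertices of $X$ of smallest degree have total degree at most $2j-1$.
Observation~\ref{obs:adjust}(b) gives $j \geq s/(8c)$ majority districts among at most $2j \leq k$ districts.

Now suppose that there are fewer than $s$ mixed pockets.
A plain pocket $K$ is a union of components of the graphs $G[D_i\setminus P]$.
It contains no vertex of $P$, so all of its weight was charged to $N(K)$.
Let the \emph{owner} of $K$ be a neighbor that received the largest part $y(K)$ of this charge.
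Then $w(K) \leq |N(K)|\,y(K)$, and the values $y(K)$ of the pockets owned by $r$ sum to less than $(c-1)\,w(r)$.

Sample each vertex of $R$ independently with probability $x=1/(4c)$.
Call a pocket \emph{enclosed} if all its neighbors are sampled.
We have $h\,x^{h-1} \leq 2x$ for all $h \geq 2$.
So, given that $r$ is sampled, the expected weight of the enclosed plain pockets owned by $r$ is at most
\[
\sum_{K\text{ owned by }r}|N(K)|\,x^{|N(K)|-1}\,y(K)\leq 2x(c-1)\,w(r).
\]
Remove $r$ from the sample if this weight is at least $w(r)$.
By Markov's inequality, this removes at most $2(c-1)x^2s$ vertices in expectation.
Also remove one neighbor of each enclosed mixed pocket, which removes at most $x^2s$ vertices in expectation.
Hence, for some outcome, the remaining set $S$ satisfies
\[
|S| \geq xs-(2c-1)x^2s \geq \frac{s}{8c}.
\]

Give each $r \in S$ the plain pockets $K$ that it owns and that satisfy $N(K) \subseteq S$.
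These sets are majority districts.
Every other pocket of $S$ either contains a vertex of $R\setminus S$ or is a spoiled pocket of $R$.
Making each of them a district gives at most $|S|+(s-|S|)+(k-s)=k$ districts.
\end{proof}

\begin{theorem}\label{thm:c-alg}
If $G$ is 2-connected, then for every election on $G$ with $c$ candidates, the list of Corollary~\ref{cor:two} contains a partition with at least $\OPT/(16c)$ winning districts.
Thus \mgm{} has a $16c$-approximation in time $n^{O(k)}$ in 2-connected graphs.
\end{theorem}

\begin{proof}
Merge all rivals into one.
The winning districts of the new election are the majority districts of the original one.
By Lemma~\ref{lem:majority} and Observation~\ref{obs:adjust}(a), the new optimum is at least $\OPT/(8c)$.
By Corollary~\ref{cor:two}, the list attains at least half of it.
\end{proof}

Finally, the XP running times in this section cannot be improved to FPT.
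This follows by adapting the reduction from \probname{Independent Set} in~\cite{dippel2024} to few districts.

\begin{observation}
Unless FPT $=$ W[1], no FPT algorithm in $k$ approximates \mgm{} within a constant factor, even with two candidates in 2-connected graphs.
\end{observation}

Let $H$ be a connected graph on $N \geq 2$ vertices, each casting one vote for $p$.
Replace each edge by $k$ common neighbors of its ends, and add one vertex adjacent to all of $V(H)$.
Every new vertex casts $N$ votes for the rival.
The resulting graph is 2-connected, and its winning districts are single vertices of $H$.
No two of them can be adjacent in $H$, since their $k$ common neighbors would all be districts.
Conversely, deleting an independent set of $H$ leaves the new graph connected.
So $\OPT=\min\{\alpha(H),k-1\}$.
Lin proved that for every constant $\rho \geq 1$, it is W[1]-hard in $t$ to distinguish graphs with a clique of size $t$ from graphs whose cliques all have size less than $t/\rho$~\cite{lin2021}.
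To apply this, let $H$ be the complement with a universal vertex added, and put $k=t+1$.

\section{Conclusion}

Earlier work showed that gerrymandering optimally is hard even with few districts~\cite{fraser2023,ito2019}.
We have measured how many seats this hardness can cost.
With unboundedly many candidates, the guarantee in the 2-connected graphs of a thick class is an independence number, and in the planar case it is a quarter of the attainable seats, rounded up.
With two candidates and fixed $k$, it is $g(k,s)$ in both planar graphs and general connected graphs.
With $c$ candidates, the best XP approximation ratio in 2-connected graphs lies between $\Omega(c/\log c)$ and $O(c)$, unless P $=$ NP.
We leave this logarithmic gap open.

Our algorithms use the freedom of the model to create districts of very different populations, so they do not apply under population constraints.
Our exact lower bounds use separators of size at most two and narrow margins of victory.
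It would be interesting to find the exact guarantees for 3-connected planar graphs, and for a benchmark that must win each of its districts by a fixed percentage.

\end{document}
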